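# Message Passing Without Genericity: Smooth Universal Approximation for Three-Body Interatomic Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove universal approximation theorems for invariant 3-body message passing on cutoff graphs that do not assume generic configurations. They hold in the $C^p$ norm, so they control forces and Hessians. For the Hypergraph Neural Network (HGNN), we strengthen the theorem of Ming and Wang under weaker hypotheses and at the same depth. For networks that also exchange messages between the two directions of a bond, we prove universality at every interaction range on all convex pieces of matter, including perfect crystals, provided the cutoff exceeds an absolute multiple of the void radius. Two pairs of crystals show that neither the HGNN nor DPA3 has this property, at any depth.

## 1. Introduction

A machine-learned interatomic potential based on a graph neural network passes messages between atoms closer than a cutoff $r_c$. It relies on depth to reach the physical interaction range $R_c$. Such models are routinely evaluated on perfect crystals and differentiated to obtain forces and phonons. Can they represent an arbitrary local energy, with its derivatives, on these configurations?

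The first requirement is *completeness*, the ability to separate noncongruent environments. Atom-centered 3-body descriptors are incomplete [18], as is message passing with distances alone [16]. Domina and Ceriotti [5] found atom-centered degeneracies involving up to seven neighbors. They record distance-based features as the only case with a known degeneracy of whole structures.

On fully connected graphs, completeness holds for geometric Weisfeiler–Leman tests [3, 10], for DimeNet and related models [12], and for a network with vector features [6]. On sparse graphs, Sverdlov and Dym [19] characterized generic separation. They also observed that connectivity suffices without genericity if unrestricted equivariant features are allowed. The closest work is that of Ming and Wang [14]. They proved that the HGNN, which uses only distances and angles, is a $C^0$ universal approximator on generic environments satisfying an overlap and a connectivity condition.

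Ming and Wang list zero-temperature crystals and the approximation of derivatives as open problems. Their genericity condition excludes every periodic crystal with a period shorter than $r_c$, because each atom is equidistant from two of its translates. We address both problems.

**Main result (see Theorem 5.1 and Corollary 5.2).** *Under a geometric condition weaker than genericity plus overlap, the HGNN is a universal approximator in $C^p$, at the depth required in [14]. A directional 3-body network with $O(1+R_c/r_c)$ layers is a universal approximator in $C^p$ on all solids with no void of radius $r_c/C$, whatever their symmetry. Here $C$ is an absolute constant.*

We also determine what the architectures of [14] can do on solids. The HGNN fails on two ordered fcc alloys at every cutoff and depth. For large cutoffs, DPA3 [20] is universal when $R_c<r_c$ and fails at every depth when $R_c>r_c$. Our constant $C=4\cdot10^6$ is far above practical values. The condition of Theorem 5.1, however, can be checked at any cutoff.

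The proofs adapt several known ideas. Comparison by color refinement is standard [3, 11]. Recovering a finite set from projections is a classical argument of discrete tomography [9]. Gluing along overlaps without symmetry comes from the local theory of Delone sets [4] and extends the frame alignment of [14]. The final averaging resembles weighted frames [7, 17].

§2 defines the architectures. §3 proves completeness, and §4 turns it into smooth local formulas. §5 contains the approximation theorem and the counterexamples. §6 discusses limitations.

## 2. Three-Body Interatomic Potentials

### 2.1 Configurations and target function class

A *configuration* $X$ is a finite list of atoms with distinct positions in $\mathbb R^3$ and types $z_j$ in a finite set of integers. One atom $o$ is the center. We use the same letter for an atom and its position. The configurations with a given list of types form an open subset of a Euclidean space, called a *stratum*. A compact set $K$ meets finitely many strata. Fix an integer $p\ge0$. The $C^p(K)$ norm is the maximum modulus on $K$ of all derivatives of order at most $p$ in the positions.

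**Definition 2.1 (Target functions).** The class $\mathcal F^p_{R_c}$ consists of the functions $\varepsilon(X)$ that are $C^p$ on each stratum, invariant under isometries and relabelings, and unchanged when atoms at distance at least $R_c$ from $o$ are deleted.

Write $d_{jk}=|j-k|$, let $\theta_{ijk}$ be the angle at $j$, and set
$$\mathcal N(j)=\{k:0<d_{jk}<r_c\},\qquad \mathcal N[j]=\mathcal N(j)\cup\{j\}.$$
A *bond* is an ordered pair $(j,k)$ with $k\in\mathcal N(j)$. Its *lens* is $\mathcal N[j]\cap\mathcal N[k]$. The *hop depth* of an atom is its graph distance from $o$. The atoms of hop depth at most $h$ form the *$h$-hop environment*.

**Definition 2.2 (Connectivity).** $X$ has *connectivity of order $h$* if every atom $k$ with $d_{ok}\le R_c$ has hop depth at most $h$.

For an $L$-hop environment, the genericity condition of [14] requires that no atom have two neighbors of equal type at equal distance. The overlap condition requires that $o$ have a neighbor and that the lens of $(j,k)$ be non-coplanar whenever $j$ has hop depth less than $L$.

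### 2.2 Architectures

Let $s$ be a $C^p$ switch function, positive on $(0,r_c)$ and zero on $[r_c,\infty)$. Write $s_{jk}=s(d_{jk})$. Feature dimensions are arbitrary.

The *HGNN* [14] starts from $n_j^{(0)}=z_j$, applies
$$n_j^{(t+1)}=\psi_t\Big(\sum_{i\ne k\in\mathcal N(j)}s_{ji}s_{jk}\,\phi_t\big(n_j^{(t)},n_i^{(t)},n_k^{(t)},d_{ji},d_{jk},\cos\theta_{ijk}\big)\Big),\tag{2.1}$$
and returns $f(n_o^{(L)})$.

The *directional network*, modeled on DimeNet [8], keeps its features on bonds. It starts from $e_{ji}^{(0)}=(z_j,z_i,d_{ji})$, applies
$$e_{ji}^{(t+1)}=\psi_t\Big(e_{ji}^{(t)},\,e_{ij}^{(t)},\sum_{k\in\mathcal N(j)\setminus\{i\}}s_{ji}s_{jk}\,\phi_t\big(e_{ji}^{(t)},e_{jk}^{(t)},\cos\theta_{ijk}\big)\Big),\tag{2.2}$$
and returns $f\big(\sum_i s_{oi}e_{oi}^{(L)}\big)$. It uses the same triplets and scalar inputs as the HGNN. We call it *one-center* if $\psi_t$ does not receive $e_{ij}^{(t)}$. Formula (2.2) makes sense for all pairs of distinct atoms, although pairs that are not bonds never affect the output. DPA3 is recalled in §SM1.

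A network is *ideal* if $\phi_t,\psi_t,f$ are arbitrary $C^p$ maps. In an *MLP network* they are multi-layer perceptrons with a smooth nonpolynomial activation.

**Lemma 2.3 (MLP approximation).** *On a compact set $K$, the output of an ideal network is a $C^p(K)$ limit of outputs of MLP networks of the same architecture and depth.*

*Proof.* MLPs approximate any $C^p$ map, with its derivatives up to order $p$, uniformly on compact sets [15, Theorem 4.1]. Extend the sums to all atoms, which only adds zero terms. On each stratum the output is then a fixed finite composition of $C^p$ maps. Approximate each trainable map on a compact neighborhood of its inputs over $K$, and apply the chain rule. ∎

## 3. Completeness Without Genericity

### 3.1 Equivalence of features

A *depth-$t$ feature* is the vector $n^{(t)}$ or $e^{(t)}$ of some ideal network. Features of equal depth can be concatenated. For $t\ge1$ they can also be composed with $C^p$ maps. Two atoms or two bonds, possibly in different configurations, are *$t$-equivalent*, written $\equiv_t$, if all depth-$t$ features agree on them. Statements about equivalent atoms refer to (2.1), and those about equivalent bonds refer to (2.2).

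**Lemma 3.1 (Refinement).**

*(a) Let $(j,i)\equiv_{t+1}(j',i')$ be bonds. Then $(j,i)\equiv_t(j',i')$. There is a bijection $k\mapsto k'$ from $\mathcal N(j)$ to $\mathcal N(j')$, taking $i$ to $i'$, with $(j,k)\equiv_t(j',k')$ and $\theta_{ijk}=\theta_{i'j'k'}$. Unless the networks are one-center, also $(i,j)\equiv_t(i',j')$.*

*(b) Let $j\equiv_{t+1}j'$, where $j$ has at least two neighbors. Then $j\equiv_tj'$. There is a bijection between their ordered pairs of distinct neighbors that preserves both distances, the angle, and the $\equiv_t$ classes of both members.*

*Proof.* (a) The map $\psi_t$ can copy $e_{ji}^{(t)}$ and $e_{ij}^{(t)}$, which gives the first and last claims. Choose a depth-$t$ feature $F$ that contains the length and separates the inequivalent bonds leaving $j$ or $j'$. The pairs $(F(j,k),\cos\theta_{ijk})$ and their primed versions take finitely many values. Let $\phi_t$ equal $1$ at one value and $0$ at the others. The sum in (2.2) is the multiplicity of that value times a positive weight, and this weight is the same on both sides. Hence all multiplicities agree.

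(b) Apply the same argument to the tuples $(F(j),F(i),F(k),d_{ji},d_{jk},\cos\theta_{ijk})$. At least one tuple exists, so $F(j)=F(j')$. ∎

By induction, if $j$ has at least two neighbors and $j\equiv_tj'$, then $z_j=z_{j'}$. If also $t\ge1$, the two atoms have equally many neighbors.

### 3.2 Reconstruction around one atom

Place $j$ at the origin, so that its neighbors are vectors. A *shell* is the set of neighbors with a given type and length. Two neighbors $y,\tilde y$ are *twins* if they lie in the same shell and, for every shell $\Sigma$, the multisets $\{y\cdot c:c\in\Sigma\}$ and $\{\tilde y\cdot c:c\in\Sigma\}$ agree. By Lemma 3.1, $(j,y)\equiv_1(j,\tilde y)$ implies that $y$ and $\tilde y$ are twins.

**Definition 3.2 (Resolved atom).** Let $m$ be the largest size of a twin class. The atom $j$ is *resolved* if there is a set $\Lambda\subset\mathcal N(j)$ of *landmarks* such that

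1. $|u-\tilde u|>3\operatorname{diam}\Lambda$ for every $u\in\Lambda$ and every twin $\tilde u\ne u$ of $u$;
2. $\Lambda$ is not covered by $m$ planes through $j$.

Let $U_j$ be the set of neighbors that are alone in their shells, and let $\bar m$ be the largest size of a shell. The atom $j$ is *strongly resolved* if $U_j$ is not covered by $\bar m$ planes through $j$.

A strongly resolved atom is resolved with $\Lambda=U_j$. In arguments about the HGNN we always take $\Lambda=U_j$ and read "twins" as "members of the same shell".

A neighbor $x$ *singles out* $y$ if no twin $\tilde y\ne y$ has $x\cdot\tilde y=x\cdot y$. Two facts follow from the definition.

**(S1)** *Every landmark singles out every landmark.* Indeed, if $x,y\in\Lambda$ and a twin $\tilde y$ has $x\cdot\tilde y=x\cdot y$, then $|\tilde y-y|\le2|x-y|$.

**(S2)** *The landmarks that single out a given neighbor $y$ span $\mathbb R^3$.* Indeed, the other landmarks lie in the at most $m-1$ planes $(y-\tilde y)^\perp$.

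**Definition 3.3 (Matching).** Let $X,X'$ be configurations. An isometry $g$ *matches* $j\in X$ *at depth $t$* if $gj$ is an atom of $X'$, $g\mathcal N(j)=\mathcal N(gj)$, and $(j,y)\equiv_t(gj,gy)$ for all $y\in\mathcal N(j)$. For the HGNN, the last requirement is $y\equiv_tgy$ for all $y\in\mathcal N[j]$.

In statements about the HGNN in §3 and §4, every atom of $X$ is assumed to have at least two neighbors. A matching therefore always preserves types on $\mathcal N[j]$. Nothing is assumed about $X'$.

**Lemma 3.4 (Local reconstruction).**

*(a) Let $x$ be a landmark of a resolved atom $j$, and let $(j,x)\equiv_{t+2}(j',x')$ with $t\ge1$. Then some isometry $g$ with $gj=j'$ and $gx=x'$ matches $j$ at depth $t$.*

*(b) Let $j$ be strongly resolved, and let $j\equiv_{t+1}j'$ with $t\ge0$. Then some isometry $g$ with $gj=j'$ matches $j$ at depth $t$.*

The proof first places the landmarks. It then locates the other neighbors from their projections onto the landmarks.

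*Proof.* Put $j$ and $j'$ at the origin. In (a), abbreviate each bond $(j,y)$ by $y$.

*Step 1: the landmarks.* Lemma 3.1 gives a bijection $y\mapsto y'$ that preserves lengths and distances to $x$, with $y\equiv_{t+1}y'$. Let $u,v\in\Lambda$ and $\Delta=\operatorname{diam}\Lambda$. Applying Lemma 3.1 to $u\equiv_{t+1}u'$ gives a neighbor $w'$ of $j'$ with $w'\equiv_tv$ and $|w'-u'|=|v-u|$. Its preimage $w$ is a twin of $v$, and
$$|w-x|=|w'-x'|\le|w'-u'|+|u'-x'|\le2\Delta.$$
Thus $|w-v|\le3\Delta$, which forces $w=v$. Hence $|u'-v'|=|u-v|$. The landmarks and their images have equal Gram matrices, so some $g\in O(3)$ has $gu=u'$ for all $u\in\Lambda$.

*Step 2: all neighbors.* Fix $y\in\mathcal N(j)$, and let $B$ be the set of neighbors of $j'$ that are $t$-equivalent to $y$. Their preimages are twins of $y$, so $|B|\le m$. For each $u\in\Lambda$, Lemma 3.1 gives $b\in B$ with $b\cdot gu=y\cdot u$, that is, $u\perp y-g^{-1}b$. If $gy\notin B$, then $m$ planes cover $\Lambda$, a contradiction. So $gy\in B$. As $j$ and $j'$ have equally many neighbors, (a) follows.

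*Step 3: the HGNN.* Each neighbor is the first member of $|\mathcal N(j)|-1$ ordered pairs. By Lemma 3.1(b), the neighbors of $j$ and of $j'$ therefore have the same multiset of pairs ($\equiv_t$ class, length). Each $u\in U_j$ thus has exactly one counterpart $u'$ of the same type and length, and $u\equiv_tu'$. For distinct $u,v\in U_j$, the bijection of pairs must send $(u,v)$ to $(u',v')$. This gives $g$ as in Step 1.

Repeat Step 2 with $B=\{b\in\mathcal N(j'):b\equiv_ty,\ |b|=|y|\}$, which has at most $\bar m$ elements. The required $b$ is the second member of the image of $(u,y)$, or $u'$ if $y=u$. ∎

A bond $(j,k)$ is *asymmetric* if the identity is the only isometry that fixes $j$ and $k$ and permutes their lens preserving types. Such a lens is not coplanar, since otherwise a reflection would fix it pointwise.

**Lemma 3.5 (Marked neighbors).** *Let $j$ be resolved, let $i\in\mathcal N(j)$, and let $x$ be a landmark that singles out $i$.*

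*(a) Suppose $g$ matches $j$ at depth $1$, $(j,i)\equiv_1(gj,i')$, and the angle between $i'$ and $gx$ at $gj$ is $\theta_{ijx}$. Then $gi=i'$.*

*(b) If $(j,i)\equiv_{t+3}(j',i')$ with $t\ge1$, then some isometry $g$ with $gj=j'$ and $gi=i'$ matches $j$ at depth $t$.*

*(c) If $(j,i)$ is asymmetric, $(j,\tilde x)\equiv_3(j,x)$, and $\theta_{ij\tilde x}=\theta_{ijx}$, then $\tilde x=x$.*

*Proof.* (a) The neighbor $g^{-1}i'$ is a twin of $i$ and has the same inner product with $x$.

(b) Lemma 3.1 gives $x'$ with $(j,x)\equiv_{t+2}(j',x')$ and $\theta_{i'j'x'}=\theta_{ijx}$. Apply Lemma 3.4(a), then (a).

(c) Lemma 3.4(a) with $X'=X$ gives an isometry $g$ that fixes $j$, sends $x$ to $\tilde x$, and matches $j$ at depth $1$. By (a) it fixes $i$. It therefore permutes the lens preserving types, so it is the identity. ∎

### 3.3 Multi-layer reconstruction

**Definition 3.6 (Skeleton).** An *$(h,\ell)$-skeleton* of $X$ is a rooted tree $S$ of resolved atoms, of height at most $\ell$, with the following properties. Its root lies in $\mathcal N[o]$, its edges are asymmetric bonds, and
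$$A=\bigcup_{j\in S}\mathcal N[j]$$
contains the $h$-hop environment. It is *full* if $S$ contains every atom of hop depth less than $h$. It is *strong* if

1. its root is $o$ and its atoms are strongly resolved;
2. for every child $k$ of $j$, the vectors from $k$ to $U_k\cap\mathcal N[j]$ span $\mathbb R^3$;
3. every atom of $X$ has at least two neighbors.

Condition 2 already makes $(j,k)$ asymmetric, because a symmetry of the lens that fixes $k$ fixes each atom of $U_k\cap\mathcal N[j]$.

**Remark 3.7 (Comparison with genericity).** In a generic $L$-hop environment, $U_j=\mathcal N(j)$ and $\bar m=1$. Under the overlap condition, a breadth-first tree on the atoms of hop depth less than $L$ is then a full strong $(L,L-1)$-skeleton. Connectivity of order $L$ is automatic.

Skeletons require overlap only along a tree, and they allow equal distances. Suppose, for example, that the only coincidences at a crystal site are pairs of opposite lattice translations. Then the site is strongly resolved unless its other neighbors lie on two planes through it. Similarly, if the vector sums of the shells span $\mathbb R^3$, then $m=1$ and the atom is resolved.

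The reconstruction starts from a *port*, whose *data* are the quantities that the network sees there.

- For the HGNN, the port is $o$. Its data are the depth-$T$ features of $o$.
- A port of the *first kind* is a pair $(o,x)$. Its data are the depth-$T$ features of $(o,x)$.
- A port of the *second kind* is a pair $(k,x)$ with $o,k,x$ distinct. Its data are $\cos\theta_{okx}$ and the depth-$T$ features of $(k,x)$ and $(k,o)$.

Two ports of the same kind are *equivalent* if their data agree for all ideal networks. For the directional network, the port of a skeleton with root $k$ is $(k,x)$, where $x$ is a landmark of $k$. If $k\ne o$, we use (S2) to choose $x\ne o$ so that it singles out $o$.

We treat three cases together.

| Case | Network | Hypothesis on $X$ | $T$ |
|---|---|---|---|
| (H) | HGNN | strong $(h,\ell)$-skeleton | $\ell+2$, or $\ell+1$ if full |
| (D) | directional | $(h,\ell)$-skeleton | $4\ell+5$ |
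| (O) | one-center | $o$ resolved, $S=\{o\}$, $h=1$ | $3$ |

**Theorem 3.8 (Multi-layer completeness).** *In each case, let $b$ be the port of the skeleton, and let $b'$ be an equivalent port of any configuration $X'$. Then some isometry $g$ sends $b$ to $b'$, $o$ to $o'$, and the $h$-hop environment of $X$ onto that of $X'$. It matches each atom at level $a$ of $S$ at depth $T-1-a$ in case (H), and at depth $T-2-4a$ otherwise.*

*Proof.* Lemma 3.4 gives an isometry $g$ that matches the root. If the root is not $o$, then $go=o'$ by Lemma 3.5(a). We proceed down the tree. Let $k$ be a child of $j$.

In case (D), suppose $g$ matches $j$ at depth $t+4$. Then $(k,j)\equiv_{t+3}(gk,gj)$. Lemma 3.5(b) gives an isometry $\gamma$ that matches $k$ at depth $t$ and agrees with $g$ on $j$ and $k$. Both isometries map the lens of $(j,k)$ onto that of $(gj,gk)$, preserving types. Asymmetry gives $\gamma=g$.

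In case (H), suppose $g$ matches $j$ at depth $t+1$. Lemma 3.4(b) gives $\gamma$ that matches $k$ at depth $t$, with $\gamma k=gk$. For $u\in U_k\cap\mathcal N[j]$, the atom $\gamma u$ is the only one of type $z_u$ at distance $d_{ku}$ from $gk$. Hence $gu=\gamma u$, and the spanning condition gives $\gamma=g$.

It remains to exclude additional atoms in $X'$. Let $y$ have hop depth less than $h$. Then $\mathcal N[y]\subset A$, so $g\mathcal N(y)\subset\mathcal N(gy)$. Equality holds if $y\in S$. Otherwise the skeleton is not full, and $y\in\mathcal N(j)$ for some $j\in S$. We then have $y\equiv_1gy$ in case (H) and $(y,j)\equiv_1(gy,gj)$ in case (D). Thus $y$ and $gy$ have equally many neighbors, and equality holds again. Induction on the hop depth finishes the proof. ∎

### 3.4 Solids

We now show that skeletons always exist in dense matter. Put $\rho=r_c/4$. All balls in this subsection are closed.

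**Definition 3.9 (Solid).** $X$ is an *$R$-solid* if, for some convex set $W$, all atoms lie in $\Omega=W+\{v:|v|\le\rho\}$ and every ball of radius $R$ inside $\Omega$ contains an atom.

This includes the intersection of such an $\Omega$ with any crystal, alloy or glass of covering radius at most $R$. The center may lie on the surface.

Bang's plank theorem [1] states that finitely many slabs covering a ball have total width at least its diameter. It has the following consequence.

**(P)** *Given $q$ planes, every ball of radius $b>(q+1)a$ contains a ball of radius $a$ that meets none of them.*

Indeed, the $q$ slabs of half-width $a$ cannot cover the concentric ball of radius $b-a$.

Call $j$ *$n$-simple* if it has two linearly independent neighbors $b_1,b_2$, of length at most $5R$, whose shells $\Sigma_1,\Sigma_2$ have at most $n$ atoms each.

**Lemma 3.10 (Simple atoms).** *Let $j$ be an $n$-simple atom of an $R$-solid, and let $r_c>112\,n(n^2+1)R$. Then $j$ is resolved. Moreover, there are at most $2n-1$ planes through $j$ such that every bond $(j,k)$ with $k$ off these planes and $d_{jk}\le3\rho$ is asymmetric.*

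*Proof.* Put $j$ at the origin. Take the plane spanned by $b_1,b_2$ and the planes $(b_i-c)^\perp$ for $c\in\Sigma_i\setminus\{b_i\}$, $i=1,2$.

For a twin $\tilde y$ of $y$, the number $\tilde y\cdot b_i$ belongs to the list $\{y\cdot c:c\in\Sigma_i\}$. These two inner products and the length leave at most two choices of $\tilde y$. Hence $m\le2n^2$.

Let $a=(2n^2+2)R$. The atom $j$ lies in a ball of radius $\rho>14na$ inside $\Omega$. By (P), that ball contains a ball $B$ of radius $7a$ that misses our planes. All atoms in $B$ are neighbors of $j$. As $y$ ranges over $B$, the rank of $y\cdot b_i$ in the list $\{y\cdot c:c\in\Sigma_i\}$ is constant. Twins in $B$ therefore have equal inner products with $b_1$ and $b_2$. They also have equal lengths and lie on the same side of the span of $b_1,b_2$, so they coincide.

Let $\Lambda$ be the set of atoms in the ball of radius $a$ concentric with $B$. Any other twin of a landmark lies outside $B$, at distance greater than $6a\ge3\operatorname{diam}\Lambda$ from that landmark. Since $a>(m+1)R$, (P) shows that $m$ planes cannot cover $\Lambda$. So $j$ is resolved.

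For $k$ as stated, the lens contains $\Sigma_1$ and $\Sigma_2$, because $3\rho+5R<r_c$. A symmetry $g$ of the lens that fixes $j$ and $k$ has $gb_i\in\Sigma_i$ and $(gb_i-b_i)\cdot k=0$. Hence it fixes the basis $b_1,b_2,k$. ∎

**Proposition 3.11 (Solids have skeletons).** *Let $r_c\ge4\cdot10^6R$ and $h=\lceil4R_c/r_c\rceil+4$. Every $R$-solid has connectivity of order $h$ and an $(h,4h+2)$-skeleton.*

*Proof.* Lemma 3.10 applies with $n=32$. In this proof, "simple" means $32$-simple.

*Step 1: simple atoms are dense.* Let $\alpha_j$ be the least radius for which the atoms in the ball about $j$ are not collinear. The atom $j$ lies in a ball of radius $5R/2$ inside $\Omega$, whose atoms are not coplanar by (P). So $\alpha_j\le5R$. Shells of radius less than $\alpha_j$ have at most two atoms. If $j$ is not simple, the sphere of radius $\alpha_j$ about $j$ therefore carries at least $33$ atoms.

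The spherical cap of points within Euclidean distance $0.495\alpha_j$ of one of these atoms has area $\pi(0.495\alpha_j)^2$. Since $33\cdot0.495^2>8$, some point of the sphere lies in three caps. Their centers are pairwise within $0.99\alpha_j$, and three points of a sphere are never collinear. So some atom $k$ has $d_{jk}=\alpha_j$ and $\alpha_k\le0.99\alpha_j$.

Iterating, we reach a simple atom after finitely many steps of total length at most $500R$. Hence every ball of radius $501R$ inside $\Omega$ contains a simple atom.

*Step 2: chains.* Fix $w_0\in W$ within $\rho$ of $o$, and a simple atom $k_0$ within $\rho$ of $w_0$. Given an atom $y$, choose $w\in W$ within $\rho$ of $y$. Subdivide the segment from $w_0$ to $w$ by points $w_0,\dots,w_q=w$ with spacing at most $\rho$, where $q=\lceil d_{oy}/\rho\rceil+2$.

Since $\rho>64\cdot501R$, Step 1 and (P) provide, successively, simple atoms $k_\nu$ within $\rho$ of $w_\nu$ that avoid the at most $63$ planes of $k_{\nu-1}$. Consecutive atoms are within $3\rho$, so they form asymmetric bonds. Also $k_0\in\mathcal N[o]$ and $y\in\mathcal N[k_q]$.

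Thus $y$ has hop depth at most $q+2$, which proves connectivity. If $y$ has hop depth at most $h$, then $q\le4h+2$. A breadth-first tree from $k_0$ in the union of the chains for these atoms is the required skeleton. ∎

## 4. Smooth Realization of the Reconstruction

Completeness alone does not control derivatives, because a smooth injective map need not have a smooth inverse. We therefore show that the network computes individual lengths and angles exactly.

Fix $X$, $S$ and $b$ as in Theorem 3.8. A *copy* is a configuration $X'$ with an equivalent port $b'$ and the resulting isometry $g$. Call a function $\mu$ of the positions of the atoms in $A$ *readable at depth $t$* at an atom or bond $c$ if a single depth-$t$ feature $F$ has the following property. For every copy, throughout some neighborhood of $X'$ in its stratum, $F(gc)$ equals $\mu$ evaluated on the atoms $gA$. Here atoms keep their labels as they move.

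The length of a bond is readable at that bond. In case (D), anything readable at $(k,j)$ is readable at $(j,k)$ one layer later. Readability at a bond persists at greater depths.

**Lemma 4.1 (Look-up).** *Let $j\in S$, and let $x\ne y$ be neighbors of $j$.*

*(a) Let $t\ge u$, and suppose every copy matches $j$ at depth $u$. Suppose no $\tilde y\ne y$ satisfies both $(j,\tilde y)\equiv_u(j,y)$ and $\theta_{xj\tilde y}=\theta_{xjy}$. Then $\cos\theta_{xjy}$, and anything readable at $(j,y)$ at depth $t$, are readable at $(j,x)$ at depth $t+1$.*

*(b) In case (H), suppose every copy matches $j$ at depth $t$, and $x\in U_j$ singles out $y$. Then $d_{jy}$, $\cos\theta_{xjy}$, and anything readable at $y$ at depth $t$, are readable at $j$ at depth $t+1$.*

*Proof.* (a) Choose a depth-$u$ feature $P$ that separates the inequivalent bonds leaving $j$. Among the tuples
$$\big(P(j,k),\,d_{jx},\,d_{jk},\,\cos\theta_{xjk}\big),\qquad k\in\mathcal N(j)\setminus\{x\},$$
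the value at $k=y$ occurs once. The list of tuples is the same in every copy.

Let $\beta$ be smooth and equal to $1$ near that value. Choose its compact support to avoid the other values and to contain only lengths in $(0,r_c)$. If $F$ is the feature to be passed on, use the $C^p$ message
$$\phi_t=\frac{\beta}{s_{jx}s_{jk}}\,\big(F(j,k),\cos\theta_{xjk}\big).$$
In a copy, the tuple of every atom other than $gy$ lies outside the support of $\beta$. This includes atoms at or beyond the cutoff. By continuity, near $X'$ the sum in (2.2) reduces to the term of $gy$, with $\beta=1$.

(b) Use the tuples $(P(i),P(k),d_{ji},d_{jk},\cos\theta_{ijk})$, where $P$ is a depth-$t$ feature separating the inequivalent neighbors of $j$. Then $P$ separates their types, so the value at $(i,k)=(x,y)$ occurs once. The rest of the proof is unchanged. ∎

**Proposition 4.2 (Local formula).** *For each $\varepsilon\in\mathcal F^p_{R_c}$ there is a depth-$T$ feature $V$ such that $V(b')=\varepsilon$ in a neighborhood of every copy that has connectivity of order $h$.*

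*Proof.* The *record* of $j\in S$ lists the lengths $d_{jy}$ for $y\in\mathcal N(j)$, and the cosines $\cos\theta_{xjy}$ for all landmarks $x\ne y$ that single out $y$.

*Step 1: all records are readable at the port.* In case (H), apply Lemma 4.1(b) and (S2) from the leaves upward. An atom at level $a$ reads the records of its subtree at depth $T-a$.

In the other cases, Lemma 4.1(a) with $u=1$ lets each landmark bond $(j,x)$ read, at depth $2$, the entries for the neighbors it singles out. By (S1) and (S2), every landmark bond reads the whole record of $j$ at depth $3$. This settles case (O).

In case (D), let $k$ be a child of $j$, and suppose a quantity is readable at all landmark bonds of $k$ at depth $t\ge3$. Choose a landmark $x\ne j$ of $k$ that singles out $j$, and a landmark $x_1\ne k$ of $j$ that singles out $k$. For any landmark $x_2$ of $j$, pass the quantity along
$$(k,x)\to(k,j)\to(j,k)\to(j,x_1)\to(j,x_2).$$
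The first step is a look-up with $u=3$. It is allowed by Lemma 3.5(c), since Theorem 3.8 matches all of $S$ at depth at least $3$. The second step is a reversal. The last two are look-ups with $u=1$, the last being unnecessary if $x_1=x_2$. Each level thus costs four layers, and all records reach the port by depth $4\ell+3\le T$.

*Step 2: the records give smooth coordinates.* Put $j\in S$ at the origin. Place three independent landmarks by the Cholesky factor of their Gram matrix. Place the other landmarks from their inner products with these three. Place each remaining neighbor from its inner products with three independent landmarks, which (S2) supplies. These operations are smooth functions of the record near its value at $X$.

The lens of a parent and a child contains four affinely independent atoms. The affine map aligning their two sets of coordinates depends smoothly on the records. It is an isometry whenever the records come from an actual configuration. Compose these maps along the tree, using one fixed $\mathcal N[j]$ for each atom of $A$. We obtain a smooth map $\Xi$, defined near the records of $X$. For any placement of $A$ close to an isometric image of the original one, $\Xi$ maps its records to a congruent placement.

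*Step 3: evaluation.* Multiply $\varepsilon\circ\Xi$ by a smooth cutoff equal to $1$ near the records of $X$, and extend by zero. Compose the result with the feature of Step 1 to obtain $V$. Near a copy, $V(b')$ is the value of $\varepsilon$ on the atoms $gA$. By Theorem 3.8, all other atoms of $X'$ have hop depth greater than $h$. By connectivity they are farther than $R_c$ from the center, and they remain so nearby. ∎

## 5. Universal Approximation Theorem

### 5.1 Positive results

**Theorem 5.1 (UAT in $C^p$).** *Let $K$ be a compact set of configurations with connectivity of order $h$. Assume one of the following.*

- *(H) Every $X\in K$ has a strong $(h,\ell)$-skeleton. The network is the HGNN with $\ell+2$ layers, or $\ell+1$ layers if the skeletons are full.*
- *(D) Every $X\in K$ has an $(h,\ell)$-skeleton. The network is directional with $4\ell+7$ layers.*
- *(O) Every $X\in K$ has a resolved center, and $h=1$. The network is one-center with $3$ layers.*

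*Then every $\varepsilon\in\mathcal F^p_{R_c}$ equals the output of an ideal network in a neighborhood of $K$. Consequently, for every $\delta>0$, some MLP network $\varepsilon_\theta$ satisfies $\|\varepsilon_\theta-\varepsilon\|_{C^p(K)}<\delta$.*

By Remark 3.7, case (H) with $p=0$ contains the main theorem of [14], with the same number of layers.

*Proof.* Let $\Theta$ be a $C^p$ function of finitely many port data. The network can deliver to its readout the sum $\sum_{b'}w(b')\Theta(b')$ over all ports of a given kind, with the following weights. For the HGNN, $w=1$. For the first kind, $w=s_{ox}$. For the second kind, $w=s_{ok}^2s_{kx}$: layer $T+1$ sums over $x$ at the bond $(k,o)$, layer $T+2$ copies the result to $(o,k)$, and the readout sums over $k$.

Fix $X\in K$, with port $b$ and with $V$ from Proposition 4.2. Let $\mathcal P$ be the compact set of pairs $(X',b')$, where $X'\in K$ and $b'$ is any port of the same kind as $b$. In the space of all configurations with such a port, let $\mathcal U$ be the interior of the set where $V(b')=\varepsilon(X')$.

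By Proposition 4.2, no point of $\mathcal P\setminus\mathcal U$ is equivalent to $b$. By compactness, there are a finite vector $G$ of port data and $\eta>0$ with $|G-G(b)|>\eta$ on $\mathcal P\setminus\mathcal U$. Let $\tau\ge0$ be a smooth function of $G$, positive at $G(b)$ and supported within $\eta$ of it. Then $\tau\,(V-\varepsilon)$ vanishes in a neighborhood of $\mathcal P$. The sums
$$D_X=\sum_{b'}w\tau,\qquad N_X=\sum_{b'}w\tau V$$
therefore satisfy $N_X=\varepsilon D_X$ in a neighborhood of $K$. Also $D_X\ge0$ everywhere, and $D_X(X)>0$.

Choose finitely many $X$ such that $D=\sum D_X\ge c>0$ on $K$, and put $N=\sum N_X$. Take a smooth readout equal to $N/D$ for $D>c/2$. The output is $\varepsilon$ near $K$. Lemma 2.3 gives the last claim. ∎

Proposition 3.11 now gives universality with no condition on symmetry or on the minimal distance.

**Corollary 5.2 (UAT on all solids).** *Let $r_c\ge4\cdot10^6R$, and let $R_c>0$ be arbitrary. The directional network with $16\lceil4R_c/r_c\rceil+79$ layers approximates every $\varepsilon\in\mathcal F^p_{R_c}$ in $C^p(K)$, for every compact set $K$ of $R$-solids.*

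The order of the depth is optimal, because $L$ layers see no farther than $(L+1)r_c$.

**Corollary 5.3 (UAT for DPA3).** *In cases (H) and (O), Theorem 5.1 holds for DPA3 with the same number of layers. In particular, let $K$ be a compact set of $R$-solids whose interatomic distances are at least $r$, and put $n=\lfloor400R^2/r^2\rfloor$. If $r_c>112\,n(n^2+1)R$ and $R_c<r_c$, then three DPA3 layers approximate every $\varepsilon\in\mathcal F^p_{R_c}$ in $C^p(K)$.*

The proof is in §SM1.

### 5.2 Sharpness on crystals

The examples below are periodic. For a given depth, intersecting them with a large ball gives finite solids with the same outputs and target values at the center.

The first pair consists of the orderings known as $L1_1$ and $D4$. The agreement of their averaged pair and triplet correlations is familiar from cluster expansions; see, e.g., [13]. We show that the degeneracy holds atom by atom and survives message passing. The parity mechanism resembles that of Cai, Fürer and Immerman [2].

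**Proposition 5.4 (Failure of the HGNN).** *Let $\Gamma=\{x\in\mathbb Z^3:x_1+x_2+x_3\text{ even}\}$ be the fcc lattice, whose covering radius is $1$. Let $r_c,R_c>\sqrt2$. There are two periodic binary alloys on $\Gamma$ that satisfy the overlap and connectivity conditions and are separated by a smooth target of range $R_c$, but by no HGNN of any depth. If $r_c\le\sqrt6$, no directional network separates them either.*

*Proof.* The lattice $\Gamma$ consists of four cosets $[x]$ of $2\mathbb Z^3$. Choose a sign $\eta_{[x]}$ for each coset, and assign the types
$$z_x=\eta_{[x]}\,\sigma(x),\qquad \sigma(x)=(-1)^{(x_1+x_2+x_3)/2}.$$
Then
$$z_xz_y=(-1)^{|x-y|^2/4}\quad\text{whenever }[x]=[y].\tag{5.1}$$
For $j\in\Gamma$, reflection in the coordinate plane $x_a=j_a$ preserves each coset and multiplies the type of $x$ by $(-1)^{x_a-j_a}$.

*The HGNN.* Apply to a pair of neighbors of $j$ a uniformly random element of the group generated by these three reflections. An atom in $[j]$ has the type prescribed by (5.1). An atom outside $[j]$ has a uniformly random type. Two atoms in the same coset are related by (5.1). Two atoms in distinct cosets, both different from $[j]$, have independent types, since distinct nonzero vectors of $\mathbb F_2^3$ are linearly independent.

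Hence the multiset of tuples $(z_i,z_k,d_{ji},d_{jk},\theta_{ijk})$ depends only on $z_j$. By induction, $n_j^{(t)}$ is a function of $z_j$ that does not depend on $\eta$.

*The directional network.* If $r_c\le\sqrt6$, every bond vector is $(1,1,0)$ or $(2,0,0)$ up to signs and permutations. For a bond $(j,i)$ and an atom $k\notin[j]\cup[i]$, one of the coordinate reflections that fix $j$ and $i$ reverses the type of $k$. Both types are therefore equally frequent in the orbit of $k$ under those reflections. For $k\in[j]\cup[i]$, the type is given by (5.1).

The symmetries of $\Gamma$ permute the cosets and act transitively on the bonds of each length. So the multiset of $(z_k,d_{jk},\theta_{ijk})$ depends only on $(z_j,z_i,d_{ji})$, and by induction so does $e_{ji}^{(t)}$. The output again depends only on $z_o$.

*The target.* The center $o=0$ belongs to eight regular tetrahedra of edge $\sqrt2$. Each meets every coset once and has vertex sum $(\pm2,\pm2,\pm2)$, so its four types have product $-\prod\eta$. Let $\varepsilon$ be the sum of $z_oz_iz_kz_l$ over triples $\{i,k,l\}$, weighted by a narrow smooth bump at $\sqrt2$ in each of the six distances. Then $\varepsilon=-8\prod\eta$. Take two sign vectors that have opposite products and agree on $[o]$.

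*The conditions.* The nearest-neighbor graph is connected. For a bond from $0$ to $u$, each shortest vector $v$ with $u\cdot v\ge1$ satisfies $|u-v|\le|u|$, so it lies in the lens. These vectors span $\mathbb R^3$, since otherwise two planes through $0$ would contain all twelve shortest vectors. That is impossible: a plane contains at most six, and two planes containing six share two. ∎

Thus genericity cannot simply be deleted from the theorem of [14], and the constant in Corollary 5.2 must exceed $\sqrt6$.

Call a scheme *atom-centered* if each new state of an atom is an isometry-invariant function of its $r_c$-neighborhood, labeled by types and by all earlier atomic states. Any body order is allowed. DPA3 is atom-centered, because its edge and angle features at $j$ can be recomputed from these data. Joshi et al. [11] observed that such schemes cannot separate geometric graphs with identical one-hop neighborhoods. The next result shows that this obstruction occurs in arbitrarily dense crystals.

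**Proposition 5.5 (Range barrier).** *Let $R_c>r_c$. For every sufficiently small $a>0$ there are two single-species periodic crystals, with minimal distance $a/2$ and covering radius at most $a$, that are separated by a smooth target of range $R_c$ but by no atom-centered scheme of any depth.*

*Proof.* Let $q=\lceil r_c/a\rceil$, with $a$ so small that $a\sqrt{q^2+1/4}<R_c$. In units of $a$, set
$$X_\omega=\mathbb Z^3\cup\bigcup_{\nu\in\mathbb Z}\big(2\mathbb Z+\tfrac12\omega_\nu\big)\times\mathbb Z\times\{(2\nu+1)q\},$$
with center $0$. Compare $\omega_\nu=1$ with $\omega_\nu=(-1)^\nu$.

Label each atom by its third coordinate and by whether it lies in $\mathbb Z^3$. An open ball of radius $r_c$ meets at most one decorated plane. Two atoms with equal labels, in either crystal, therefore have congruent labeled neighborhoods. For interstitial atoms, a horizontal integer translation gives the congruence. For lattice atoms, follow the translation, if necessary, by the reflection in the plane $x_1=\text{const}$ through the atom, which exchanges the two patterns. By induction, all states depend only on the label, in the same way for both crystals.

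The only atoms at distance $\sqrt{q^2+1/4}$ from the center are $(\omega_0/2,0,q)$ and $(\omega_{-1}/2,0,-q)$. They are antipodal in the second crystal and not in the first. A smooth 3-body target that counts antipodal pairs at this distance separates the crystals. ∎

For small $a$, these crystals satisfy the cutoff bounds of both corollaries, with $R=a$ and $r=a/2$. The threshold $R_c=r_c$ in Corollary 5.3 is therefore sharp, and the directional network passes it.

## 6. Discussion and perspective

Distances and angles suffice to approximate energies, forces and Hessians at perfectly symmetric configurations, but it matters how the features travel. In Proposition 5.5, invariant atomic states lose the relative placement of two patterns separated by a symmetric region. An asymmetric bond retains this information, and the argument $e_{ij}$ in (2.2) carries it to the next atom.

Several questions remain open. The best constant in Corollary 5.2 lies between $\sqrt6$ and $4\cdot10^6$. At practical cutoffs one must check the skeleton condition directly, and we do not claim that it holds there for cubic crystals. We give no bounds on feature dimensions or approximation rates, and we have not extended the positive results to CHGNet or ALIGNN.

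## Supplementary Materials

### SM1. DPA3 and the proof of Corollary 5.3

We use the formulation of DPA3 in [14], with equal cutoffs and with the step sizes absorbed into the trainable maps. The initial node, edge and angle features store $z_j$, $d_{ji}$ and $\cos\theta_{ijk}$. One layer performs, in order,
$$\begin{aligned}
e_{ji}&\leftarrow e_{ji}+\chi_1(n_j,n_i,e_{ji}),\\
a_{j;i,k}&\leftarrow a_{j;i,k}+\chi_2(e_{ji},e_{jk},a_{j;i,k}),\\
e_{ji}&\leftarrow e_{ji}+\chi_3\Big(\sum_{k\in\mathcal N(j)\setminus\{i\}}s_{ji}s_{jk}\,\chi_4(e_{ji},e_{jk},a_{j;i,k})\Big),\\
n_j&\leftarrow n_j+\chi_5\Big(\sum_{i\in\mathcal N(j)}s_{ji}\,\chi_6(n_j,n_i,e_{ji})\Big).
\end{aligned}$$
The output is $f(n_o)$. Lemma 2.3 holds with the same proof, so it suffices to construct ideal networks. Set $\chi_2=0$, let $\chi_3$ copy its argument, and let every update write into fresh coordinates that were initialized to zero.

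*Case (H).* Let $\chi_1$ copy $n_j$ and $n_i$ to the edge. Let $\chi_4$ evaluate $\phi_t$, let $\chi_6$ extract the resulting sum, and let $\chi_5$ evaluate $\psi_t$. This realizes (2.1) with the weight $s_{ji}^2s_{jk}$ in place of $s_{ji}s_{jk}$. Our proofs use only that the weight is a $C^p$ function of the two lengths, positive inside the cutoff and zero outside. They therefore apply to this weight as well.

*Case (O).* In the first layer, $\chi_1$ writes $e_{ji}^{(0)}$. In layer $t+1$, the maps $\chi_4$ and $\chi_3$ store the sum in (2.2). The map $\psi_t$ is applied by $\chi_1$ in the next layer, or by $\chi_6$ if the layer is the last. The final node update then stores $\sum_is_{oi}e_{oi}^{(3)}$, as required.

*Solids.* By Step 1 of the proof of Proposition 3.11, whose bound $\alpha_o\le5R$ needs only $\rho\ge5R/2$, the center has two independent neighbors within $5R$. On a sphere of radius at most $5R$, the open caps within distance $r/2$ of its atoms are disjoint, and each has area $\pi r^2/4$. The shells of these two neighbors therefore have at most $400R^2/r^2$ atoms each. So the center is $n$-simple, and Lemma 3.10 shows that it is resolved. Since $R_c<r_c$ gives connectivity of order $1$, case (O) applies. ∎
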